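# A Transverse Field Saves Qubits in Ising Formulations of Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum optimization usually starts from a *formulation*: a Hamiltonian into which the costs of an instance enter linearly and whose ground state energy gives the optimum. For correlation clustering of $n$ nodes, the standard two-body formulation has $n^2$ qubits. The Sub-Problem Quantum Alternating Operator Ansatz avoids this number by measuring sub-problems one after another. We determine how many qubits a single formulation needs to reach accuracy $\varepsilon$ on all weighted instances, for $\varepsilon$ between $n^{-1/2}$ and a small constant. For classical Ising Hamiltonians, the answer is $\Theta(n/\varepsilon)$, whichever instance-independent encoding, ancillas and constraints are used. With a uniform transverse field, the answer is $\Theta(n\log(1/\varepsilon))$, and no Hamiltonian does better. The construction holds all sub-problems in superposition. At every higher accuracy $\varepsilon>0$, classical Ising formulations need $\Omega(n^{3/2})$ qubits, while $O(n\log n)$ suffice with the field. These bounds require no complexity-theoretic assumption. They concern the number of qubits, not the time needed to reach a ground state.

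## 1. Introduction

The size of the problems that fit on a quantum device depends on how they are encoded. Quantum annealing and the Quantum Alternating Operator Ansatz (QAOA) (Hadfield et al., 2019) both represent the objective by a diagonal Hamiltonian. Since hardware natively couples pairs of qubits, the preferred Hamiltonians are Ising models or, equivalently, quadratic functions of binary variables (Lucas, 2014). For max-cut, this takes one qubit per node. For problems with $k$ labels, the standard one-hot encoding takes $k$ qubits per node, although a label has only $\log k$ bits.

This overhead is particularly large in correlation clustering (Bansal et al., 2004), where the number of clusters is not fixed and can be as large as the number $n$ of nodes. Naumann et al. (2025) introduce the Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) to avoid it. SQAOA splits off one cluster at a time, using an Ising Hamiltonian with one qubit per node, and measures after each step. In exchange, it no longer has a single Hamiltonian on these qubits whose ground states are the optimal clusterings.

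We ask whether this exchange is necessary. The answer is yes for classical Ising Hamiltonians and, up to a logarithmic factor, no for quantum ones. We consider Hamiltonians that depend on the instance only through terms linear in its costs, and whose ground state energy gives the maximum agreement of every weighted instance with accuracy $\varepsilon$ (Definition 3.1). For $n^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant, we show that:

- Ising formulations need $\Theta(n/\varepsilon)$ qubits. Thus, the one-hot encoding with $\lceil1/\varepsilon\rceil$ labels is optimal up to a constant factor, even against global encodings with ancillas and arbitrary constraints.
- Diagonal formulations consisting of $l\le\frac12\log(1/\varepsilon)$ two-body sub-problems need $\Theta(n\varepsilon^{-1/l})$ qubits per sub-problem.
- Ising formulations with a uniform transverse field need $\Theta(n\log(1/\varepsilon))$ qubits. This is optimal among all Hamiltonians, local or not.

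For $0<\varepsilon\le n^{-1/2}$, we obtain a polynomial separation: $\Omega(n^{3/2})$ qubits without the field and $\Theta(n\log n)$ with it.

## 2. Related Work

The best published polynomial-time approximation ratio for maximum agreement correlation clustering that we know of is $0.7818$ (García-Soriano & Miyauchi, 2026). QAOA is applied to the problem by Weggemans et al. (2022), who use qudits, and by Naumann et al. (2025).

Many encodings trade qubits for interactions of higher order (Fuchs et al., 2021; Glos et al., 2022; Sawaya et al., 2023), and our diagonal upper bound in Theorem 5.6 is of this known kind. The lower bounds closest to ours concern encodings with one register per variable. Berwald et al. (2023) count parameters to show that the domain-wall encoding is optimal for arbitrary pair interactions. A recent preprint (arXiv:2612.45580) gives a rank bound for two registers without ancillas. Anthony et al. (2017) allow ancillas, but their bounds for generic functions also count parameters. As correlation clustering has only $\binom n2$ parameters, such counting gives $\Omega(n)$ here. To our knowledge, no polynomially superlinear bound was known for unrestricted encodings of this problem.

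Quantum relaxations (Fuller et al., 2024) and Pauli correlation encodings (Sciorilli et al., 2025) store several variables per qubit; see Hadfield (2026) for limitations. They change the optimal value or use a nonlinear loss, whereas we require the ground state energy to track the optimum.

Our proofs build on several known ideas. Comparing the dimension of a space of products with a number of monomials goes back to Shoup & Smolensky (1997), Radhakrishnan et al. (2002) and Raz (2010). We make this argument robust with a trace inequality, as in Alon (2009). The bound for general Hamiltonians follows the method of Nayak (1999). The construction uses a Feynman–Kitaev clock (Kitaev et al., 2002). Bravyi & Hastings (2017) show that transverse-field Ising models simulate stoquastic Hamiltonians with polynomial overhead. Since we need linear overhead, we give a direct construction.

## 3. Preliminaries

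**Notation** Logarithms are binary, and $[k]=\{1,\dots,k\}$. We write $X_i$ for the Pauli-X operator on qubit $i$, $\lambda(H)$ for the smallest eigenvalue of $H$, and $\preceq$ for the positive semidefinite order. A diagonal Hamiltonian on $q$ qubits is identified with a multilinear polynomial on $\{0,1\}^q$. Its degree is the largest number of qubits in one interaction.

**Correlation Clustering** Let $V=[n]$, let $E$ be the set of all pairs of nodes, and let $m=|E|$. An instance is a vector $c\in[-1,1]^E$. It is *unweighted* if $c\in\{-1,0,1\}^E$, where zeros stand for missing edges. We describe a clustering by a labeling $z$ of the nodes. Set $y_{uv}(z)=1$ if $z_u=z_v$, and $y_{uv}(z)=0$ otherwise. The agreement of $z$ is
$$\nu(c)+\sum_{e\in E}c_e\,y_e(z),\qquad\text{where }\nu(c)=\sum_{e\in E}\max\{-c_e,0\}.$$
Let $\mathrm{OPT}(c)$ be its maximum, and let $\mathrm{OPT}_k(c)$ be its maximum over labelings with $k$ labels. Giving the clusters of an optimal solution independent random labels shows that
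$$\mathrm{OPT}_k(c)\ge(1-1/k)\,\mathrm{OPT}(c).\tag{1}$$

**Formulations** The following definition places no restriction on the meaning of the qubits.

**Definition 3.1.** A *formulation* with $q$ qubits consists of Hermitian matrices $H_0$ and $(H_e)_{e\in E}$ of size $2^q$ that do not depend on $c$. Set
$$H(c)=H_0-\sum_{e\in E}c_eH_e,\qquad \mathrm{val}(c)=\nu(c)-\lambda(H(c)).$$
The formulation is *$\varepsilon$-accurate* if
$$|\mathrm{val}(c)-\mathrm{OPT}(c)|\le\varepsilon\,(\mathrm{OPT}(c)+1)\qquad\text{for all }c\in[-1,1]^E.$$

**Definition 3.2.** A formulation is

- *diagonal of degree $d$* if all its matrices are diagonal and every $H_e$ has degree at most $d$, the degree of $H_0$ being arbitrary;
- an *Ising formulation* if all its matrices, including $H_0$, are diagonal of degree at most $2$;
- a *transverse-field Ising formulation* if it arises from an Ising formulation by adding $-\Gamma\sum_iX_i$ to $H_0$ for some $\Gamma>0$.

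A QAOA formulation with a fixed feasible space $S\subseteq\{0,1\}^q$ is diagonal: take $H_0$ to be zero on $S$ and sufficiently large elsewhere. Our lower bounds thus hold whether constraints are enforced by penalties or by the mixing operator.

**Sub-Problems** A diagonal formulation has *$l$ sub-problems of width $w$* if its bits form $l$ groups of size at most $w$, and every $H_e$ has degree at most $2$ in each group. The objective of SQAOA is of this form with $l=n-1$ and $w=n$. Indeed, if $x_{u,i}$ is the bit of node $u$ in sub-problem $i$, then
$$y_{uv}=\sum_{i=1}^{l}(1-x_{u,i})(1-x_{v,i})\prod_{i'<i}x_{u,i'}x_{v,i'}+\prod_{i=1}^lx_{u,i}x_{v,i}.$$

## 4. Sub-Problems in Superposition

In this section, we construct the transverse-field Ising formulation. Let $k=2^b$ be the smallest power of two that is at least $\min\{n,2/\varepsilon\}$.

For a labeling $z$, sub-problem $a$ marks the nodes of cluster $a$ by flags: $\sigma_u=1$ if and only if $z_u=a$. The average of $\sigma_u\sigma_v$ over all $a$ is $y_{uv}(z)/k$. A state that runs through all sub-problems in superposition therefore exposes the whole objective to two-body terms on $n$ flags. It remains to make such states the ground states of a small Hamiltonian.

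**The Program** The *data bits* are $n$ labels $z_u\in\{0,1\}^b$, a counter $a\in\{0,1\}^b$, the $n$ flags and $O(b)$ work bits. The data are *clean* if all flags and work bits are zero. A *gate* flips one target bit depending on the values of at most two other bits. One *pass* of the program acts on clean data as follows:

1. For $u=1,\dots,n$, flip $\sigma_u$ if $z_u=a$.
2. Repeat Step 1, which resets the flags.
3. Increase $a$ by one modulo $k$.

Each comparison is computed in the work bits, copied to the flag by one gate and uncomputed, which takes $O(b)$ gates. Step 3 takes $O(b^2)$ gates and also restores the work bits. Hence, a pass has $L=O(nb)$ gates. It maps clean data to clean data, and no label bit is ever a target.

**The Control Graph** The control graph has *junctions* $s_1,\dots,s_L$, where $s_{L+1}=s_1$. A vertex of this graph may carry a *guard*, which prescribes the values of some data bits. The guard of $s_1$ prescribes clean data. The other junctions have no guard.

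For each gate $i$ and each assignment $\omega$ to its at most three bits, we add a path from $s_i$ to $s_{i+1}$, called a *branch*:

- If the gate leaves $\omega$ unchanged, the branch has four inner vertices, each with guard $\omega$.
- If the gate maps $\omega$ to $\omega'\ne\omega$, the branch has three inner vertices. The first has guard $\omega$, and the third has guard $\omega'$. The second has guard $\omega$ without the target bit and is said to *unlock* the target bit.

**The Penalty** We use one qubit $t_s$ for each vertex $s$ of the control graph and call $s$ *active* if $t_s=1$. For each data bit $p$, we use two qubits $p^0,p^1$, where $p^\beta=1$ means that $p$ has value $\beta$. This gives $q=O(nb)$ qubits. A string in $\{0,1\}^q$ is *valid* if:

1. exactly one vertex is active, or exactly two adjacent ones;
2. no data bit has $p^0=p^1=1$;
3. the guards of all active vertices hold;
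4. a data bit is *blank*, i.e., $p^0=p^1=0$, only if an active vertex unlocks it.

With $\tau=\sum_st_s$, we express these conditions by
$$
\begin{aligned}
P_1&=\tfrac12(\tau-1)(\tau-2)+\sum_{\{s,s'\}\text{ non-adjacent}}t_st_{s'}, &
P_2&=\sum_pp^0p^1,\\
P_3&=\sum_s\ \sum_{(p=\beta)\text{ in the guard of }s}t_s(1-p^\beta), &
P_4&=\sum_p(1-p^0-p^1)\Big(1-\sum_{s\text{ unlocks }p}t_s\Big).
\end{aligned}
$$
The values of $P_1,P_2,P_3$ are non-negative integers. No two unlocking vertices are adjacent, so every summand of $P_4$ is $0$ or $1$ whenever $P_1=P_2=0$. Consequently, the quadratic polynomial
$$P=(1+\max|P_4|)(P_1+P_2)+P_3+P_4$$
is zero on valid strings and at least one on all others.

**The Hamiltonian** The formulation is
$$H_0=\Delta P+\Gamma\Big(2I-\sum_{i=1}^qX_i\Big),\qquad H_{uv}=\frac{\sigma_u^1\sigma_v^1}{\alpha_{uv}},\tag{2}$$
with numbers $\Delta,\Gamma,\alpha_{uv}>0$ chosen in the next section. The instance enters only through couplings among the $n$ qubits $\sigma_u^1$.

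## 5. Evaluation

We first analyze (2), then prove the lower bounds, and finally consider exact diagonal formulations. Appendix A contains the proofs of the lemmata and of Propositions 5.9 and 5.10.

**Upper Bound** We use the following projection lemma, in which $A|_S$ denotes the compression of $A$ to the subspace $S$.

**Proposition 5.1.** *(Kempe et al., 2006) Let $A$ be Hermitian with $\|A\|\le w$. Let $B\succeq0$ have kernel $S\neq\{0\}$, and let all its other eigenvalues be at least $J>2w$. Then*
$$\lambda(A|_S)-\frac{w^2}{J-2w}\le\lambda(A+B)\le\lambda(A|_S).$$

Let $\mathcal G$ be the graph on the valid strings in which two strings are adjacent if they differ in exactly one position. Let $T=10L$.

**Lemma 5.2.** *The components of $\mathcal G$ are paths with fewer than $T$ vertices and, for each labeling $z$ with $k$ labels, one cycle $C_z$ of length $kT$. All strings of $C_z$ carry the labels $z$. There are numbers $\alpha_{uv}\ge1/(kT)$, independent of $z$, such that the average of $\sigma^1_u\sigma^1_v$ over $C_z$ is $\alpha_{uv}\,y_{uv}(z)$.*

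**Theorem 5.3.** *For $n\ge2$ and $0<\varepsilon\le1/2$, there is an $\varepsilon$-accurate transverse-field Ising formulation with $O(n\log\min\{n,1/\varepsilon\})$ qubits and coefficients bounded by a polynomial in $n/\varepsilon$.*

*Measuring the labels in any ground state of $H(c)$ gives expected agreement at least $(1-\varepsilon)\mathrm{OPT}(c)-\varepsilon$. If $\varepsilon\le2/n$ and $c$ is unweighted, it gives an optimal clustering with probability at least $1-\varepsilon$.*

*Proof.* In (2), take $\alpha_{uv}$ from Lemma 5.2 and set
$$w_1=n^2kT,\quad \Gamma=(kT)^2\Big(2w_1+\frac{4w_1^2}{\varepsilon}\Big),\quad w_2=\Gamma(q+2)+w_1,\quad\Delta=2w_2+\frac{4w_2^2}{\varepsilon}.$$

The compression of $\sum_iX_i$ to the span of the valid strings is the adjacency matrix $A$ of $\mathcal G$. By Lemma 5.2, $2I-A$ is positive semidefinite, and its kernel $S$ is spanned by the uniform superpositions $|C_z\rangle$ over the cycles. Its other eigenvalues are at least
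$$\min\Big\{2-2\cos\frac{2\pi}{kT},\ 2-2\cos\frac\pi T\Big\}\ge(kT)^{-2}.$$
We apply Proposition 5.1 first with $B=\Delta P$ and then with $B=\Gamma(2I-A)$. Each application loses at most $\varepsilon/4$. Thus, every diagonal $W$ with $\|W\|\le w_1$ satisfies
$$\lambda(W|_S)-\varepsilon/2\le\lambda(H_0+W)\le\lambda(W|_S).\tag{3}$$

Let $D(z)=-\sum_ec_ey_e(z)$. Its minimum is $D^*=\nu(c)-\mathrm{OPT}_k(c)$. Take $W=-\sum_ec_eH_e$. Since the cycles are disjoint, $W|_S$ is diagonal in the basis $|C_z\rangle$, with entries $D(z)$ by Lemma 5.2. Hence, (3) gives
$$\mathrm{OPT}_k(c)\le\mathrm{val}(c)\le\mathrm{OPT}_k(c)+\varepsilon/2.$$
Either $k\ge n$, so that $\mathrm{OPT}_k=\mathrm{OPT}$, or $k\ge2/\varepsilon$ and (1) applies. In both cases, the formulation is $\varepsilon$-accurate.

Now regard $D$ as a diagonal operator, reading each label bit $p$ from the qubit $p^1$. We have $\|W-D/2\|\le w_1$, so (3) gives $\lambda(H(c)-D/2)\ge D^*/2-\varepsilon/2$. A ground state $\psi$ of $H(c)$ has energy at most $D^*$. Therefore,
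$$D^*-\tfrac12\langle\psi|D|\psi\rangle\ge\tfrac12D^*-\tfrac\varepsilon2,$$
which means that the expected agreement is at least $\mathrm{OPT}_k(c)-\varepsilon$. If $\varepsilon\le2/n$, then $k\ge n$. The last claim follows because agreements of unweighted instances are integers. $\square$

**Lower Bounds** We do not optimize constants. From here through Theorem 5.8, we assume
$$n^{-1/2}\le\varepsilon\le\varepsilon_0:=2^{-32}\qquad\text{and redefine}\qquad k=\lfloor1/(256\varepsilon)\rfloor.\tag{4}$$
In particular, $k^2\le n$ and $4k\le n$.

The first lemma shows that an accurate ground state energy forces every clustering to be represented by some state.

**Lemma 5.4.** *For an $\varepsilon$-accurate formulation, let $K=H_0+\varepsilon I$. Then $K\succeq0$ and*
$$-K-\varepsilon I\preceq H_e\preceq K+(1+\varepsilon)I\qquad\text{for all }e\in E.$$
*For every labeling $z$, there is a unit vector $\psi_z$ with*
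$$\langle\psi_z|K|\psi_z\rangle\le8\varepsilon,\qquad\sum_{e\in E}\big|\langle\psi_z|H_e|\psi_z\rangle-y_e(z)\big|\le7\varepsilon m.$$
*If the formulation is diagonal, $\psi_z$ can be chosen as a computational basis state.*

The second lemma shows that a representation by basis states needs many monomials.

**Lemma 5.5.** *Let $(Q_e)_{e\in E}$ be real polynomials of degree at most $d$ on $\{0,1\}^q$. Suppose that for every $z\in[k]^V$ there is a string $x_z$ with*
$$0\le Q_e(x_z)\le2\ \text{ for all }e,\qquad\sum_e|Q_e(x_z)-y_e(z)|\le\frac{n^2}{32k}.$$
*Then, for $j=\lfloor n/4\rfloor$,*
$$\sum_{i\le dj}\binom qi\ge\Big(\frac k{128}\Big)^{2j}.$$

**Theorem 5.6.** *Assume (4), and let $2\le d\le\log(1/\varepsilon)$. Every $\varepsilon$-accurate diagonal formulation of degree $d$ has $\Omega(d\,n\,\varepsilon^{-2/d})$ qubits. For even $d$, this bound is attained with a quadratic $H_0$. In particular, the smallest $\varepsilon$-accurate Ising formulation has $\Theta(n/\varepsilon)$ qubits. All implied constants are absolute.*

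*Proof.* Let $x_z$ be the basis states of Lemma 5.4, and let $Q_e=H_e+9\varepsilon$. Then $0\le Q_e(x_z)\le1+18\varepsilon$, and
$$\sum_e|Q_e(x_z)-y_e(z)|\le16\varepsilon m\le\frac{n^2}{32k}.$$
Hence, Lemma 5.5 applies. Let $\rho=k/128$, so that $\rho\ge2^{-16}/\varepsilon\ge\varepsilon^{-1/2}$.

From $2^q\ge\rho^{2j}$, we first get $q\ge j\log(1/\varepsilon)\ge dj$. We may therefore bound the sum of binomial coefficients by $(\mathrm eq/(dj))^{dj}$. This gives
$$q\ge\frac{dj}{\mathrm e}\,\rho^{2/d}=\Omega(d\,n\,\varepsilon^{-2/d}).$$

For the upper bound, let $d=2l$ and $B=\lceil\varepsilon^{-1/l}\rceil$. Write each label with $l$ digits in base $B$, and encode each digit one-hot. This takes $nlB$ bits $x_{u,i,a}$. Set
$$H_{uv}=\prod_{i=1}^l\sum_{a=1}^Bx_{u,i,a}x_{v,i,a},\qquad H_0=\Delta\sum_{u,i}\Big(1-\sum_{a=1}^Bx_{u,i,a}\Big)^2.\tag{5}$$
For large $\Delta$, we have $\mathrm{val}=\mathrm{OPT}_{B^l}$, which is $\varepsilon$-accurate by (1). $\square$

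**Corollary 5.7.** *Assume (4), and let $1\le l\le\frac12\log(1/\varepsilon)$. The smallest width of an $\varepsilon$-accurate formulation with $l$ sub-problems is $\Theta(n\varepsilon^{-1/l})$.*

*Proof.* Such a formulation of width $w$ has at most $lw$ qubits and degree at most $2l$, so Theorem 5.6 gives the lower bound. Formulation (5) has $l$ sub-problems of width $nB$. $\square$

Thus, a diagonal formulation with $O(1)$ qubits per node in each sub-problem needs $\Omega(\log(1/\varepsilon))$ sub-problems. Next, we show that Theorem 5.3 is optimal.

**Theorem 5.8.** *Assume (4). Every $\varepsilon$-accurate formulation has $\Omega(n\log(1/\varepsilon))$ qubits.*

*Proof.* Fix disjoint sets $R_1,\dots,R_k$ of $r=\lfloor n/(2k)\rfloor\ge n/(4k)$ nodes each, and give label $a$ to the nodes of $R_a$. The remaining nodes form a set $U$ with $|U|\ge n/2$. Give them independent uniform labels from $[k]$, and let $z$ be the resulting labeling.

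With $K$ and $\psi_z$ from Lemma 5.4, define for $u\in U$
$$\delta_u(z)=\frac1r\sum_{v\notin U}\big|\langle\psi_z|H_{uv}|\psi_z\rangle-y_{uv}(z)\big|.$$
We have $\sum_u\delta_u(z)\le7\varepsilon m/r\le n/16$. So at least $n/4$ nodes $u\in U$ satisfy $\mathbb E\,\delta_u\le1/4$. Fix such a node, and let
$$G_a=K+\varepsilon I+\frac1r\sum_{v\in R_a}H_{uv}.$$
By Lemma 5.4, $0\preceq G_a\preceq2(I+K)$, and
$$\mathbb E\langle\psi_z|G_{z_u}|\psi_z\rangle\ge\frac34,\qquad\mathbb E\sum_{a}\langle\psi_z|G_a|\psi_z\rangle\le\frac54+9\varepsilon k\le2.$$

Let $\phi_z$ be the normalization of $(I+K)^{1/2}\psi_z$, which does not depend on $u$. Let
$$F_a=\tfrac12(I+K)^{-1/2}G_a(I+K)^{-1/2}.$$
Then $0\preceq F_a\preceq I$. Moreover, $\langle\phi_z|F_a|\phi_z\rangle$ lies between one third and one half of $\langle\psi_z|G_a|\psi_z\rangle$.

Consider a register $\Phi$ in state $\phi_z$, and the test that reads a label $a$ and accepts according to $F_a$. For $a=z_u$, the test accepts with probability at least $1/4$. For an independent uniform $a$, it accepts with probability at most $1/k$. Monotonicity of relative entropy (Nielsen & Chuang, 2010) bounds the mutual information by
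$$I(z_u:\Phi)\ge\tfrac14\log k-1.$$
As the labels are independent, the chain rule and strong subadditivity give
$$q\ge I(z:\Phi)\ge\sum_{u\in U}I(z_u:\Phi)\ge\frac n4\Big(\frac14\log k-1\Big).\qquad\square$$

A formulation that is $\varepsilon$-accurate for some $\varepsilon<n^{-1/2}$ is also $n^{-1/2}$-accurate. For large $n$ and all $0<\varepsilon\le n^{-1/2}$, Ising formulations therefore need $\Omega(n^{3/2})$ qubits, and transverse-field Ising formulations need $\Theta(n\log n)$.

**Exact Diagonal Formulations** One might hope to save qubits by giving up the value of the energy and requiring only correct ground states. For exact solutions, the same lower bound persists.

**Proposition 5.9.** *Fix $d$. Consider a diagonal formulation of degree $d$ and a map $\pi$ from strings to clusterings that does not depend on $c$. Suppose that, for every $c\in[-1,1]^E$, every minimizer of $H(c)$ is mapped to an optimal clustering. Then $q=\Omega(n^{1+1/d})$.*

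On the other hand, the bound $\Omega(n/\varepsilon)$ for degree $2$ does not extend all the way to $\varepsilon=1/n$.

**Proposition 5.10.** *There is a $0$-accurate diagonal formulation of degree $2$ with $O(n^{5/3}\log n)$ qubits. Its $H_0$ is not required to be quadratic.*

## 6. Conclusion

We determine the number of qubits needed by formulations of weighted correlation clustering that are linear in the costs. For accuracy $n^{-1/2}\le\varepsilon\le\varepsilon_0$, a classical Ising model needs $\Theta(1/\varepsilon)$ qubits per node. Splitting the problem into $l\le\frac12\log(1/\varepsilon)$ sub-problems reduces this number to its $l$-th root. A transverse field reduces it to its logarithm, within a single Hamiltonian.

Two questions remain open. The first is the exponent for exact diagonal formulations of degree $2$, which we locate only between $3/2$ and $5/3$. The second is whether the saving can be made practical. Our construction uses dense couplings and a large polynomial range of coefficients, and we give no method for preparing its ground state efficiently.

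## References

Alon, N. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anthony, M., Boros, E., Crama, Y., and Gruber, A. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 162, 2017.

Bansal, N., Blum, A., and Chawla, S. Correlation clustering. *Machine Learning*, 56, 2004.

Berwald, J., Chancellor, N., and Dridi, R. Understanding domain-wall encoding theoretically and experimentally. *Philosophical Transactions of the Royal Society A*, 381, 2023.

Bravyi, S. and Hastings, M. On complexity of the quantum Ising model. *Communications in Mathematical Physics*, 349, 2017.

Fuchs, F. G., Kolden, H. Ø., Aase, N. H., and Sartor, G. Efficient encoding of the weighted MAX k-CUT on a quantum computer using QAOA. *SN Computer Science*, 2, 2021.

Fuller, B. et al. Approximate solutions of combinatorial problems via quantum relaxations. *IEEE Transactions on Quantum Engineering*, 5, 2024.

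García-Soriano, D. and Miyauchi, A. Hermite brings a laptop: Analyzing Frieze-Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.

Glos, A., Krawiec, A., and Zimborás, Z. Space-efficient binary optimization for variational quantum computing. *npj Quantum Information*, 8, 2022.

Hadfield, S. No free compression in quantum relaxations for optimization. arXiv:2608.25151, 2026.

Hadfield, S. et al. From the quantum approximate optimization algorithm to a quantum alternating operator ansatz. *Algorithms*, 12, 2019.

Kempe, J., Kitaev, A., and Regev, O. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 35, 2006.

Kitaev, A., Shen, A., and Vyalyi, M. *Classical and Quantum Computation*. AMS, 2002.

Lucas, A. Ising formulations of many NP problems. *Frontiers in Physics*, 2, 2014.

Naumann, L. F., Irmai, J., and Andres, B. A sub-problem quantum alternating operator ansatz for correlation clustering. In *ICML*, 2025.

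Nayak, A. Optimal lower bounds for quantum automata and random access codes. In *FOCS*, 1999.

Nielsen, M. A. and Chuang, I. L. *Quantum Computation and Quantum Information*. Cambridge University Press, 2010.

Radhakrishnan, J., Sen, P., and Venkatesh, S. The quantum complexity of set membership. *Algorithmica*, 34, 2002.

Raz, R. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 6, 2010.

Sawaya, N. P. D., Schmitz, A. T., and Hadfield, S. Encoding trade-offs and design toolkits in quantum algorithms for discrete optimization. *Quantum*, 7:1111, 2023.

Sciorilli, M. et al. Towards large-scale quantum optimization solvers with few qubits. *Nature Communications*, 16:476, 2025.

Shoup, V. and Smolensky, R. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6, 1997.

Twisted ring encoding for discrete angular optimization. arXiv:2612.45580.

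Weggemans, J. R. et al. Solving correlation clustering with QAOA and a Rydberg qudit system: a full-stack approach. *Quantum*, 6:687, 2022.

## A. Additional Proofs

*Proof of Lemma 5.2.* We first ignore the guard of $s_1$.

Consider a valid string in which only the junction $s_i$ is active. No data bit is unlocked, so flipping a single data qubit makes the string invalid. The only possible moves activate a neighbor of $s_i$. Exactly one branch of gate $i$ has a first inner vertex whose guard holds. Since gates are bijections, exactly one branch of gate $i-1$ has a last inner vertex whose guard holds. Thus, the string has degree two.

In every other valid string, an inner vertex of exactly one branch is active. Fix this branch, from $s$ to $s'$ with inner vertices $v_1,v_2,\dots$, and fix the values of the data bits not used by its gate. There are then exactly nine valid strings. If the target is not flipped, their active sets are
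$$sv_1,\quad v_1,\quad v_1v_2,\quad v_2,\quad v_2v_3,\quad v_3,\quad v_3v_4,\quad v_4,\quad v_4s'.$$
If the target is flipped, they are
$$sv_1,\quad v_1,\quad v_1v_2,\quad v_2,\quad v_2,\quad v_2,\quad v_2v_3,\quad v_3,\quad v_3s',$$
where the target has its old value in the first four strings, is blank in the fifth and has its new value in the last four.

Within either list, exactly the consecutive strings differ in one position. The two ends are adjacent to the junction strings before and after the gate. Strings of different branches differ in at least two positions, and so do strings with different values of the remaining data bits. Hence, the graph is 2-regular, and walking along it executes the program at ten steps per gate.

Imposing the guard of $s_1$ deletes the strings in which $s_1$ is active and the data are not clean. A pass permutes the assignments to the data bits and maps clean ones to clean ones. So each cycle is clean either at every visit to $s_1$ or at none. In the second case, it is cut into paths with fewer than $T$ vertices. In the first case, it is retained, has fixed labels $z$ and makes one pass for each of the $k$ counter values. This is $C_z$.

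On $C_z$, the qubit $\sigma_u^1$ equals one only during the pass with $a=z_u$. In this pass, it equals one on an interval $J_u$ of steps. This interval depends only on $u$, because every gate takes ten steps. All $J_u$ contain the junction between Steps 1 and 2 of the program. The claim follows with $\alpha_{uv}=|J_u\cap J_v|/(kT)$. $\square$

*Proof of Lemma 5.4.* For a unit vector $\psi$, write $h_e=\langle\psi|H_e|\psi\rangle$ and $\kappa=\langle\psi|K|\psi\rangle$. The upper bound on $\mathrm{val}(c)$ and $\mathrm{OPT}(c)\le\|c\|_1$ give
$$\nu(c)+\sum_ec_eh_e\le\kappa+(1+\varepsilon)\|c\|_1\qquad\text{for all }c\in[-1,1]^E.\tag{6}$$
Taking for $c$ the zero vector and the signed unit vectors yields the operator inequalities.

Given $z$, let $s_e=2y_e(z)-1$, and let $\psi=\psi_z$ be a ground state of $H(s/m)$. In the diagonal case, choose a basis state. Set $g_e=h_e$ if $s_e=1$ and $g_e=1-h_e$ otherwise. Then $|h_e-y_e(z)|=|1-g_e|$. Let $\bar g$ be the average of the $g_e$.

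We have $\mathrm{OPT}(s/m)=1$ and $\mathrm{val}(s/m)=\bar g-\kappa+\varepsilon$. Accuracy therefore gives
$$\bar g\ge1-3\varepsilon+\kappa.$$
Inequality (6) for $c=2s/m$ gives $2\bar g\le\kappa+2+2\varepsilon$. Together, these imply $\kappa\le8\varepsilon$.

Let $E'=\{e:g_e>1\}$. Apply (6) to the vector that equals $s$ on $E'$ and zero elsewhere. This gives $\sum_{e\in E'}(g_e-1)\le8\varepsilon+\varepsilon m\le2\varepsilon m$. Hence,
$$\sum_e|1-g_e|=m(1-\bar g)+2\sum_{e\in E'}(g_e-1)\le7\varepsilon m.\qquad\square$$

*Proof of Lemma 5.5.* Let $\mathcal Z$ be the set of $z\in[k]^V$ with $\sum_ey_e(z)\le n^2/k$. The mean of this sum is $m/k$, so $|\mathcal Z|\ge k^n/2$ by Markov's inequality. For $z\in\mathcal Z$, we have $\sum_eQ_e(x_z)\le2n^2/k$.

Let $\mathcal M$ be the set of sequences of $j$ pairwise disjoint pairs of nodes. Define a matrix indexed by $\mathcal Z\times\mathcal Z$:
$$N(z,z')=\sum_{M\in\mathcal M}\ \prod_{e\in M}Q_e(x_z)\,y_e(z').$$
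Each column lists the values of a polynomial of degree at most $dj$ at the points $x_z$. Thus, $\operatorname{rank}N\le\sum_{i\le dj}\binom qi$. On the other hand, the Cauchy–Schwarz inequality for the singular values gives
$$\operatorname{rank}N\ge(\operatorname{tr}N)^2/\|N\|_F^2.\tag{7}$$

*Diagonal entries.* Choose the pairs of $M$ one at a time. At each step, $n'\ge n/2$ nodes are unused. By convexity, the number of equally labeled pairs among them is at least
$$\frac{n'}2\Big(\frac{n'}k-1\Big)\ge\frac{n^2}{16k}.$$
By assumption, the sum of $Q_e(x_z)$ over these pairs is at least $n^2/(32k)$. All factors are non-negative, so
$$N(z,z)\ge\Big(\frac{n^2}{32k}\Big)^j.$$

*Frobenius norm.* Fix $z\in\mathcal Z$, and write $Q^M=\prod_{e\in M}Q_e(x_z)$. For $M,M'\in\mathcal M$, the multigraph $M\cup M'$ has $2j$ edges and consists of paths and cycles. Let $\gamma(M,M')$ be its number of cycles, counting a doubled edge as a cycle. A uniform $z'\in[k]^V$ is constant on every component with probability $k^{\gamma(M,M')-2j}$. Therefore,
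$$\mathbb E_{z'}N(z,z')^2=k^{-2j}\sum_MQ^M\sum_{M'}Q^{M'}k^{\gamma(M,M')},$$
where we extend $N$ to all $z'$ by the same formula.

Fix $M$, and add the pairs of $M'$ one at a time. A new pair closes a cycle only if it joins the two ends of a current path. There are at most $n/2$ such pairs, each of weight at most $2$. Each step thus contributes a factor of at most
$$\frac{2n^2}k+kn\le\frac{3n^2}k,$$
where we use $k^2\le n$. Since $\sum_MQ^M\le(2n^2/k)^j$, we obtain
$$\|N\|_F^2\le|\mathcal Z|\,k^n\Big(\frac{6n^4}{k^4}\Big)^j.$$

Inserting both estimates into (7) gives
$$\operatorname{rank}N\ge\frac{|\mathcal Z|}{k^n}\Big(\frac{k^2}{6144}\Big)^j\ge\Big(\frac k{128}\Big)^{2j}.\qquad\square$$

*Proof of Proposition 5.9.* Let $S$ be the set of minimizers of $H_0$, and let $Q(x)=(H_e(x))_{e\in E}$. For any $c\in\mathbb R^E$ and small $t>0$, the minimizers of $H(tc)$ are exactly the maximizers of $\langle c,Q(x)\rangle$ over $S$. Hence, $\pi$ maps all these maximizers to clusterings that are optimal for $c$.

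Let $j=\lfloor n/2\rfloor\ge2$, and fix a perfect matching $M_0$ of $2j$ nodes. There are $2^{j-1}(j-1)!$ perfect matchings $M$ of these nodes for which $M\cup M_0$ is a single cycle of length $2j$. Fix one, and regard matchings as clusterings.

Let $c^*$ be $1$ on this cycle and $-n$ elsewhere. Its only optimal clusterings are $M$ and $M_0$. In a neighborhood of $c^*$, no other clustering is optimal. Let $\delta=y(M)-y(M_0)$, so that $c^*\in\delta^\perp$.

Take $c\in\delta^\perp$ in this neighborhood. For small $t>0$, the unique optimum is $M$ for $c+t\delta$ and $M_0$ for $c-t\delta$. As $S$ is finite, some $x\in S$ is a maximizer for $c+t\delta$ along a sequence $t\to0$. Likewise, some $x'\in S$ is a maximizer for $c-t\delta$. Both are maximizers for $c$, so $\langle c,Q(x)-Q(x')\rangle=0$. Moreover, $Q(x)\ne Q(x')$. Otherwise, $x'$ would be a maximizer for $c+t\delta$, although $\pi(x')=M_0$.

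Thus, finitely many hyperplanes $(Q(x)-Q(x'))^\perp$ cover a relatively open subset of $\delta^\perp$. One of them equals $\delta^\perp$. So there is a pair $(x_M,x'_M)$ for which $Q(x_M)-Q(x'_M)$ is a non-zero multiple of $\delta$.

The polynomial $\prod_{e\in M}(H_e(x)-H_e(x'))$ is non-zero at $(x_{M'},x'_{M'})$ if and only if $M\subseteq M'\cup M_0$, i.e., $M=M'$. These polynomials are therefore linearly independent. They have degree at most $dj$ in $2q$ variables, so
$$(j-1)!\le\binom{2q+dj}{dj}\le\Big(\mathrm e\Big(1+\frac{2q}{dj}\Big)\Big)^{dj}.$$
Taking $dj$-th roots gives $q=\Omega(n^{1+1/d})$. $\square$

*Proof of Proposition 5.10.* We may assume that $n$ is large. Let $s=\lceil n^{1/3}\rceil$. At most $n^{2/3}$ clusters have more than $s$ nodes. We encode them one-hot with $O(n^{5/3})$ bits $x_{u,a}$, which are zero for all other nodes. The remaining clusters contain at most $R=ns$ pairs, which we store individually.

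Take $r=\lceil3\log n\rceil$ tables of $4R$ boxes each. In each table, assign every pair independently to a uniformly random box. For $i\le R$, the probability that all boxes of $i$ given pairs lie in a given set of $i$ boxes is at most $4^{-ri}$. There are at most $(4Rrm)^i$ choices of such pairs and boxes, and $\sum_{i\ge1}(4Rrm\,4^{-r})^i<1$. By Hall's theorem, we can therefore fix tables in which any set of at most $R$ pairs can be matched to distinct boxes.

Arrange the $\mu$ pairs assigned to a box in a square grid of side $\lceil\sqrt\mu\rceil$, with one bit per row and one per column. A box stores at most one pair, by setting the row bit and the column bit of that pair. By concavity, a table needs $O(R+\sqrt{Rm})=O(n^{5/3})$ bits.

Let $H_{uv}$ be $\sum_ax_{u,a}x_{v,a}$ plus, for each of the $r$ boxes of $uv$, the product of the row and column bits of $uv$. On the encoding of any clustering $z$, this equals $y_{uv}(z)$. Finally, let $H_0$ be zero on these encodings and sufficiently large elsewhere. $\square$
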